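# Local Steps Must Oscillate: Tight Communication Bounds for Local SGD on Weakly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that run Local SGD on heterogeneous, $L$-smooth, nonconvex functions, taking $H_r$ local steps in round $r$. Qin, Etesami and Uribe argued from an upper bound that a fixed $H_r$ is the best choice here. We determine how much other choices can gain. Suppose that the local functions are $\rho$-weakly convex, which always holds with $\rho=L$. Let $G$ be the gradient dissimilarity and $\Delta$ the initial gap. For small $\epsilon$, a sawtooth sequence of local steps finds an $\epsilon$-stationary point in $O(\sqrt{L\rho}\,G\Delta/\epsilon^3)$ rounds, against $\Theta(LG\Delta/\epsilon^3)$ for fixed local steps. We prove a matching lower bound that covers adaptive schedules. We also prove that the gain requires oscillation: a predetermined schedule with fewer than $c\rho\Delta/\epsilon^2$ monotone runs is no better than a fixed one, up to a constant, whereas $O(\rho\Delta/\epsilon^2)$ runs give the whole gain. For linear speedup over $T$ iterations, the gap can be as large as $\sqrt{nT}$ rounds against $(nT)^{3/4}$.

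## 1. Introduction

In distributed training, exchanging a model often costs far more than computing a stochastic gradient. Local SGD [2, 3] therefore lets each agent take several steps on its own data before a server averages the models. When the data differ across agents, the models drift apart during these steps, and the drift limits how rarely the server can be contacted.

Qin, Etesami and Uribe [1] asked how a budget of $R$ communications should be spread over $T$ iterations. Their bound for nonconvex functions depends on the round lengths through $\sum_r H_r^3$, which equal lengths minimize. They concluded that fixed local steps are best. Their experiments, in which fixed lengths beat increasing and decreasing ones, also suggested that $(nT)^{3/4}$ rounds are close to necessary for linear speedup.

This paper shows when these conclusions hold. They hold if the output is a uniformly random iterate, if the negative curvature is comparable to $L$, or if the schedule is predetermined and rarely changes direction. Otherwise the number of rounds can be divided by a factor of order $\sqrt{L/\rho}$, and by no more.

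### 1.1 Related Work

For smooth nonconvex functions, fixed local steps give the drift term $(LG\Delta/R)^{2/3}$, and hence $(nT)^{3/4}$ rounds for linear speedup [4, 5]. Luo et al. [7] use weak convexity to improve the optimization term of this rate, but their drift term is unchanged. Cheng and Glasgow [8] analyze a local adaptive method on homogeneous weakly convex problems through the Moreau envelope. The drift term in their bound on the gradient itself also depends on $L$ and not on $\rho$. Algorithms with a server stepsize or control variates can avoid the drift term [6]; our subject is unmodified Local SGD.

The lower bounds in [9–12] concern function values on convex problems, with one stepsize and one round length. Increasing local steps were studied in [1, 13, 14] and decreasing ones in [15]. We know of no earlier result that separates oscillating schedules from all monotone ones.

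Several of our tools have earlier sources. Lemma 1 is a discrete, weakly convex form of a regularization estimate for gradient flows [16, Ch. 4]. Reducing a gradient over geometrically shrinking time scales is the idea behind Allen-Zhu's recursive regularization [17]. A jump in curvature turns disagreement into bias in [10], and [12] uses agents that differ only by linear terms. Noise in fresh orthogonal directions, and functions fitted to a given stepsize sequence, appear in the SGD lower bounds of Drori and Shamir [18].

### 1.2 Contributions and Organization

- We bound the gradient norm as a function of $\{H_r\}$. Each round is discounted by the square of its distance to the next possible output (Theorem 1). This leads to a sawtooth schedule with $O(\sqrt{L\rho}\,G\Delta/\epsilon^3)$ rounds.
- We construct one instance that gives a matching lower bound for all schedules at once, even those chosen with knowledge of all future samples (Theorem 2).
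- We show that a predetermined schedule needs $\Omega(\rho\Delta/\epsilon^2)$ monotone runs to improve on fixed local steps by more than a constant (Theorem 3). The sawtooth attains this threshold.

Section 2 gives the setting, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2. Problem Formulation

There are $n\ge2$ agents. Agent $i$ holds $f_i(x)=\mathbb E_\xi F_i(x,\xi)$, and the objective is $f=\frac1n\sum_i f_i$. All agents start at a point $x^{(0)}$ with $f(x^{(0)})-\inf f\le\Delta$.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\rho$-weakly convex, that is, $f_i+\frac\rho2\|\cdot\|^2$ is convex. Here $0<\rho\le L$.

**Assumption 2.** There are $G>0$ and $B\ge1$ such that
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2\qquad\text{for all }x.$$
Samples are independent, and stochastic gradients are unbiased with variance at most $\sigma^2$.

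For $\rho=L$, weak convexity follows from smoothness, and we recover the nonconvex setting of [1].

The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants, which may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Whenever an accuracy $\epsilon$ appears, we assume
$$\epsilon^2\le c\,\rho\min\Big\{\Delta,\ \frac{G^2}{B^2L}\Big\}.\tag{1}$$

### 2.1 Local Stochastic Gradient Descent

Let $0=\tau_0<\tau_1<\dots<\tau_R=T$. At step $t$, agent $i$ computes
$$x_i^{(t+1)}=x_i^{(t)}-\eta_t\nabla F_i(x_i^{(t)},\xi_i^{(t)}).$$
If $t+1$ is one of the communication times $\tau_r$, these $n$ vectors are then replaced by their average. We write
$$\bar x^{(t)}=\frac1n\sum_ix_i^{(t)},\qquad V_t=\frac1n\sum_i\mathbb E\|x_i^{(t)}-\bar x^{(t)}\|^2,\qquad h_t=\mathbb E\|\nabla f(\bar x^{(t)})\|^2.$$

**Definition 1.** Round $r$ is the set of steps $I_r=[\tau_{r-1},\tau_r)$. Its *length* is $H_r=|I_r|$ and its *duration* is $\gamma_r=\sum_{t\in I_r}\eta_t$. A schedule has *at most $K$ monotone runs* if $(\gamma_r)$ can be cut into at most $K$ consecutive pieces, each nonincreasing or nondecreasing.

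With a constant stepsize, fixed, increasing and decreasing local steps all have one monotone run.

## 3. Convergence Results for Local SGD

### 3.1 Upper Bound for Weakly Convex Functions

We group the iterations into $J$ cycles of $M$ steps and output the model at the end of a uniformly random cycle.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\eta_t=\eta$, and put $\beta=1/(8\eta L)$. Let $T=JM$ with $\beta\le M\le1/(4\eta\rho)$. Suppose that each cycle ends with a communication and that $\eta LBH_r\le c$ for all $r$. Let $b_r=M\lceil\tau_r/M\rceil-\tau_r$ be the number of steps left in the cycle after round $r$. Then*
$$\frac1J\sum_{j=1}^Jh_{jM}\ \lesssim\ \frac{\Delta}{\eta T}+\frac{L\eta\sigma^2}{n}+\frac{L\eta}{J}\sum_{r=1}^R\frac{H_r(H_r-1)(\sigma^2+G^2H_r)}{(b_r+\beta)^2}.\tag{2}$$

The denominators make a long round cheap early in a cycle and expensive near its end. We compare two strategies at any constant stepsize with
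$$\eta\le c\min\Big\{\frac1{LB},\ \frac{n\epsilon^2}{L\sigma^2},\ \frac{G\epsilon}{L\sigma^2}\Big\}.\tag{3}$$
Both make the left side of (2) at most $\epsilon^2$ with $T\lesssim\Delta/(\eta\epsilon^2)$ iterations. Appendix A.5 gives the parameters.

**Example 1 (fixed local steps).** A suitable constant $H_r$ gives the known bound $R\lesssim LG\Delta/\epsilon^3$.

**Example 2 (sawtooth).** Let each cycle consist of rounds of lengths
$$\lceil aN^2\rceil,\ \lceil a(N-1)^2\rceil,\ \dots,\ \lceil 4a\rceil,\ \lceil a\rceil .$$
For suitable $a$ and $N$, it suffices to run $J\lesssim\rho\Delta/\epsilon^2$ cycles, with
$$R\lesssim\frac{\sqrt{L\rho}\,G\Delta}{\epsilon^3}.$$

**Remark 1.** One tooth of this schedule is the quadratically decreasing strategy that lost to fixed local steps in the experiments of [1]. There it was stretched over the whole run. Here it restarts every $\Theta(1/(\eta\rho))$ steps.

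### 3.2 Lower Bound for Arbitrary Schedules

We now allow any stepsizes $\eta_t\in[0,\bar\eta]$, where $0<\bar\eta\le2/L$. Define
$$\mathcal R(\lambda)=\min\Big\{\frac{\sqrt{L\lambda}\,G\Delta}{\epsilon^3},\ \ \frac{\Delta}{\bar\eta\epsilon^2}+\frac{\lambda\Delta\sigma^2}{n\epsilon^4}\Big\}.$$
Some cap like the second entry is unavoidable, since a run never has more rounds than iterations.

**Theorem 2.** *For every $T$ there is an instance satisfying Assumptions 1 and 2 on which the following holds with probability at least $1/2$. Simultaneously for all stepsize sequences in $[0,\bar\eta]^T$ and all schedules with $R\le c\,\mathcal R(\rho)$ rounds,*
$$\|\nabla f(x)\|\ge2\epsilon\qquad\text{for every }x\in\operatorname{conv}\{\bar x^{(0)},\dots,\bar x^{(T)}\}.$$

The event does not depend on the schedule, so the theorem covers randomized and adaptive strategies. The local functions of the instance differ only by linear terms, so Hessian similarity does not remove the obstruction.

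### 3.3 Lower Bound for Schedules with Few Oscillations

For a predetermined schedule with few monotone runs, $\rho$ can be replaced by $L$ in the lower bound.

**Theorem 3.** *Fix deterministic stepsizes in $[0,\bar\eta]$ and a deterministic schedule with at most $K$ monotone runs. Suppose that $K\le c\rho\Delta/\epsilon^2$ and $R\le c\,\mathcal R(L)$. Then there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $1/2$,*
$$\min_{0\le t\le T}\|\nabla f(\bar x^{(t)})\|\ge2\epsilon .$$

Together, these results locate a threshold in $K$.

**Corollary 1.** *Fix a constant stepsize $\eta\le\epsilon/(LG)$ satisfying (3). Let $R_K$ be the least number of rounds of a deterministic schedule, with at most $K$ monotone runs and any $T$, that guarantees $\min_th_t\le\epsilon^2$ on all instances. Then*
$$R_K\asymp\begin{cases}LG\Delta/\epsilon^3,&1\le K\le c\rho\Delta/\epsilon^2,\\[3pt] \sqrt{L\rho}\,G\Delta/\epsilon^3,&K\ge C\rho\Delta/\epsilon^2.\end{cases}$$

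Indeed, Examples 1 and 2 give the upper bounds. For the lower bounds, take $\bar\eta=\eta$, so that the first entry attains the minimum in both $\mathcal R(\rho)$ and $\mathcal R(L)$. The conclusions of Theorems 2 and 3 imply $h_t\ge2\epsilon^2$ for all $t$.

**Remark 2 (linear speedup).** Treat $L,G,B,\sigma,\Delta$ as positive constants and let $T\ge n^3$, as in [1]. Put $\eta=a_0\sqrt{n/T}$ and $\epsilon^2=A_0/\sqrt{nT}$, with $a_0$ small and then $A_0$ large. The stepsize conditions of Corollary 1 hold, and both examples finish within $T$ iterations. Condition (1) reads $\rho\ge\rho_0$ for some $\rho_0=\Theta((nT)^{-1/2})$. For $\rho_0\le\rho\le L$, the numbers of rounds needed for linear speedup are as follows.

| Schedules allowed | Rounds |
|---|---|
| Fixed, increasing or decreasing (predetermined) | $\Theta((nT)^{3/4})$ |
| Predetermined, with $o(\rho\sqrt{nT})$ monotone runs | $\Theta((nT)^{3/4})$ |
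| Sawtooth | $\Theta(\sqrt\rho\,(nT)^{3/4})$ |
| Arbitrary, including adaptive | $\Theta(\sqrt\rho\,(nT)^{3/4})$ |

At $\rho=\rho_0$, the last two rows equal $\Theta(\sqrt{nT})$. If also $T\ge n^3/\rho^2$, Theorem 2 shows that no stepsize sequence in $[0,2/L]$ improves the last row.

The choice of output also matters. The bound in [1] is on the average of $h_t$ over all steps, and for that criterion fixed local steps are optimal.

**Proposition 1.** *Let $\eta_t=\bar\eta$ for all $t$. For every $T$ there is an instance with convex local functions, satisfying Assumptions 1 and 2, on which every schedule with $R\le c\,\mathcal R(L)$ has $\frac1T\sum_{t<T}h_t>\epsilon^2$.*

## 4. Conclusions

On smooth weakly convex problems, scheduling the local steps saves a factor of order $\sqrt{L/\rho}$ in communication. A periodic sawtooth obtains this factor, and adaptivity cannot increase it. A predetermined schedule gains only a constant unless it oscillates about as often as the sawtooth does.

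Several questions remain. Theorem 3 does not cover randomized schedules or averaged outputs. We have not shown that the noise term in $\mathcal R$ is attained. Our lower bounds also assume that all agents use the same stepsize and take part in every communication.

## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 1

We compare Local SGD with exact gradient descent on $f$, restarted on shorter and shorter blocks. We use three lemmas, proved in Appendix A.4. In all three, $\eta\le1/(4L)$. Put
$$\mathcal E_t=\eta LV_t+\eta^2\sigma^2/n .$$

**Lemma 1 (Smoothing Lemma).** *Let $w_{j+1}=w_j-\eta\nabla f(w_j)$, $m\ge2$, $s=\eta m$ and $\rho s\le1/4$. For every point $z$:*

*(a)* $\ \frac s{10}\|\nabla f(w_m)\|^2\le f(z)-f(w_m)+\|w_0-z\|^2/s$;

*(b)* $\ \|\nabla f(w_m)\|^2\le e^{2/m+6\rho s}\big(\|\nabla f(z)\|^2+\|w_0-z\|^2/s^2\big)$;

*(c)* $\ \|w_m-z\|\le2\|w_0-z\|+2s\|\nabla f(z)\|$.

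The *reference point* of an interval $[t_0,t_0+m)$ is the result of $m$ gradient descent steps on $f$ started at $\bar x^{(t_0)}$.

**Lemma 2 (Tracking and Descent Lemma).**

*(a) If $\rho\eta m\le1/4$, the reference point $y$ of $[t_0,t_0+m)$ satisfies $\mathbb E\|\bar x^{(t_0+m)}-y\|^2\le4\sum_{t=t_0}^{t_0+m-1}\mathcal E_t$.*

*(b) For all $t$, $\ \eta h_t\le2\,\mathbb E[f(\bar x^{(t)})-f(\bar x^{(t+1)})]+L\mathcal E_t$.*

**Lemma 3 (Consensus Error Lemma).** *If $\eta LH_r\le1/2$, then*
$$\sum_{t\in I_r}V_t\le2\eta^2H_r(H_r-1)\Big(\sigma^2+2G^2H_r+2B^2\sum_{t\in I_r}h_t\Big).$$

Lemmas 2(b) and 3 are standard; compare [1, Lemmas 3 and 4].

**Proof of Theorem 1.** Take $c\le1/32$, so that $\beta\ge4$ and $H_r\le\beta$. Let $b(t)\in\{1,\dots,M\}$ be the number of steps left in the cycle, counting step $t$. Define
$$\omega_t=\frac1{\eta^2(b(t)+\beta)^2},\qquad Z=\frac\Delta{\eta M}+\sum_{t<T}\omega_t\mathcal E_t,\qquad X=\frac\eta L\sum_{t<T}\omega_th_t .$$
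These quantities are finite, and $\omega_t\ge(2\eta M)^{-2}$. The first three steps prove
$$\sum_{j=1}^Jh_{jM}+X\lesssim Z.\tag{4}$$

Put $p_k=\lfloor M/2^k\rfloor$, and let $\ell\ge1$ be the first positive index with $p_\ell\le\beta$. Divide each cycle into blocks $0,\dots,\ell$. Block $k<\ell$ contains the steps with $p_{k+1}<b(t)\le p_k$, and block $\ell$ contains those with $b(t)\le p_\ell$. Let $m_k$ be the length of block $k$ and let $s_k=\eta m_k$. Since $p_{\ell-1}\ge\beta\ge4$,
$$m_k\ge2,\qquad m_k\asymp2^{-k}M\asymp2^{\ell-k}\beta,\qquad\omega_t\asymp s_k^{-2}\ \text{ on block }k.$$
In particular, $Ls_\ell\asymp1$, and summing geometric series gives
$$\sum_{k=0}^{\ell}\Big(\frac1{m_k}+\rho s_k+\frac1{Ls_k}\Big)\lesssim1.\tag{5}$$

*Step 1: the coarsest scale.* Split each cycle into two halves, namely block $0$ and the rest. Each half has length at least $\max\{2,M/3\}$. Let $z_1,\dots,z_{2J}$ be the reference points of the successive halves, and let $z_0=x^{(0)}$. Lemma 1(a) with $z=z_{l-1}$ and Lemma 2(a) give
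$$\frac{\eta M}{30}\,\mathbb E\|\nabla f(z_l)\|^2\le\mathbb E[f(z_{l-1})-f(z_l)]+\frac{12}{\eta M}\sum_{t\in\text{half }l-1}\mathcal E_t,$$
where the sum is empty for $l=1$. Summing over $l$ yields $\sum_{l\ge1}\mathbb E\|\nabla f(z_l)\|^2\lesssim Z$.

*Step 2: finer scales.* Fix a cycle. Let $y_k$ be the reference point of its block $k$, and set
$$A_k=\mathbb E\|\nabla f(y_k)\|^2,\qquad E_k=\sum_{t\in\text{block }k}\mathcal E_t,\qquad Y=A_0+\sum_{k=0}^\ell\frac{E_k}{s_k^2}.$$
By Step 1, the sum of $Y$ over all cycles is $\lesssim Z$. For $k\ge1$, Lemma 1(b) with $z=y_{k-1}$ and Lemma 2(a) give
$$A_k\le e^{2/m_k+6\rho s_k}\big(A_{k-1}+4E_{k-1}/s_k^2\big).$$
By (5), the product of the exponential factors is bounded. Hence $A_k\lesssim Y$ for every $k$. At the end $jM$ of the cycle, smoothness gives
$$h_{jM}\le2A_\ell+8L^2E_\ell\lesssim Y.$$

*Step 3: bounding $X$.* Let $x'$ and $x''$ be the averaged iterates at the start and end of a block $k\ge1$, and let $z=y_{k-1}$. Lemmas 2(a) and 1(c) give
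$$\mathbb E\|x'-z\|^2\le4E_{k-1},\qquad\mathbb E\|x''-z\|^2\lesssim E_{k-1}+E_k+s_k^2A_{k-1}.$$
Expand $f$ around $z$, using smoothness for $x'$ and weak convexity for $x''$. By Young's inequality,
$$f(x')-f(x'')\le s_k\|\nabla f(z)\|^2+\Big(\frac1{2s_k}+\frac L2\Big)\|x'-z\|^2+\Big(\frac1{2s_k}+\frac\rho2\Big)\|x''-z\|^2.$$
Since $\rho\le1/s_k\lesssim L$, Lemma 2(b) now yields
$$\eta\sum_{t\in\text{block }k}h_t\lesssim s_kA_{k-1}+L(E_{k-1}+E_k).$$
So block $k$ contributes $\lesssim A_{k-1}/(Ls_k)+(E_{k-1}+E_k)/s_k^2$ to $X$. By (5), blocks $1,\dots,\ell$ of the cycle contribute $\lesssim Y$.

For the blocks numbered $0$, sum Lemma 2(b) over all $t<T$. Their total contribution is
$$\lesssim\frac{2\Delta+L\sum_t\mathcal E_t}{L\eta^2M^2}\lesssim Z,$$
because $L\eta M\ge1/8$. This proves (4).

*Step 4: inserting the consensus error.* For $t\in I_r$ we have $b_r<b(t)\le b_r+\beta$, so
$$\tfrac14\le\eta^2(b_r+\beta)^2\omega_t\le1.\tag{6}$$
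Using (6), Lemma 3 and $\sum_{b\ge1}(b+\beta)^{-2}\le1/\beta$, we obtain
$$Z\le\frac\Delta{\eta M}+\frac{8JL\eta\sigma^2}n+4L\eta\sum_r\frac{H_r(H_r-1)(\sigma^2+G^2H_r)}{(b_r+\beta)^2}+16\max_r(\eta LBH_r)^2\,X.$$
The constant in (4) does not depend on $c$. For small $c$, the last term is therefore absorbed by the left side of (4). Dividing by $J$ gives (2). ∎

### A.2 Proof of Theorem 2

All three lower bounds use one family of instances. A vector $p$ records the recent drift and noise, and it can be small only after many recent communications. In Theorem 2, a further coordinate $u$ must pass a series of barriers that open only when $p$ is small.

**The instances.** Choose $\lambda\in\{\rho/32,\,L/32\}$ and put
$$k^2=\frac L{16\lambda},\quad g=\frac G{2\epsilon},\quad\varsigma=\frac\sigma{2\epsilon},\quad\alpha_t=\lambda\eta_t,\quad\bar\alpha=\lambda\bar\eta,\quad S_t=\sum_{j<t}\alpha_j.$$
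Then $2\le k^2\le2L/\rho$ and $\bar\alpha\le1/(8k^2)$. By (1), $g\ge1360k$.

The variables are $(u,y,v,z)\in\mathbb R\times\mathbb R\times\mathbb R^d\times\mathbb R^2$, where $d=(nT)^2$. Write $p=(y,v)$ and $\mathcal C=\{(y,z):y\ge k\|z\|\}$. Let
$$\chi(r)=\int_0^r(1-|s-3|)_+\,ds,$$
so that $\chi=0$ on $[0,2]$ and $\chi=1$ on $[4,\infty)$. Given $\theta\in\{0,1\}$ and a $1$-smooth function $\phi$ on $\mathbb R$, define
$$\Phi=\phi(u)+\theta\,\chi(\|p\|)\sin u+\frac12\|p\|^2+\frac{1+k^2}2\operatorname{dist}^2\big((y,z),\mathcal C\big).$$
Let $\mathbf a_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)$, and let $\xi$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Set
$$\Phi_i(\cdot,\xi)=\Phi-g\langle\mathbf a_i,z\rangle-\varsigma\langle\xi,v\rangle,\qquad F_i(x,\xi)=\frac{4\epsilon^2}\lambda\,\Phi_i\Big(\frac{\lambda x}{2\epsilon},\xi\Big),\qquad x^{(0)}=0.$$
In the coordinates $\lambda x/(2\epsilon)$, the algorithm is Local SGD on $\Phi_i$ with stepsizes $\alpha_t$, and $\nabla f=2\epsilon\nabla\Phi$. We work in these coordinates.

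**The assumptions.** The $\mathbf a_i$ are unit vectors with sum zero, so Assumption 2 holds even with $B=1$.

Half the squared distance to a closed convex set is convex and $1$-smooth. Hence the last two terms of $\Phi$ form a convex, $(2+k^2)$-smooth function. We have $0\le\chi,\chi'\le1$, $|\chi''|\le1$ and $\chi'(r)/r\le1/3$. Thus the block-diagonal and off-diagonal parts of the Hessian of $\chi(\|p\|)\sin u$ each have norm at most $1$ almost everywhere, and this term is $2$-smooth.

It follows that $F_i(\cdot,\xi)$ has smoothness constant at most $\lambda(5+k^2)\le L$. If $\phi$ is $\nu$-weakly convex, then $f_i$ is $\lambda(\nu+2\theta)$-weakly convex.

**The dynamics.** Let $\mathcal A$ be the event that the $nT$ samples lie on distinct coordinate axes. Its probability is at least $1-\binom{nT}2/d\ge1/2$. From now on we work on $\mathcal A$.

On the open set $\{ky+\|z\|>0\}$, the last term of $\Phi$ equals $\frac12(k\|z\|-y)_+^2$. This set contains every $(y,z)\ne0$ with $y\ge0$, and at the origin the term has zero gradient.

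We claim that at every time the agents share the same $u_t$, the same $y_t\ge0$ and the same value of $\|v_i\|$, and that $z_i=\zeta_t\mathbf a_i$ for a common $\zeta_t\ge0$. Suppose this holds at time $t$. Then
$$\mu_t=1+\theta\sin(u_t)\,\chi'(\|p_i\|)/\|p_i\|\in[\tfrac23,\tfrac43]$$
does not depend on $i$; we read it as $1$ when $p_i=0$. A local step gives
$$y_{t+1}=(1-\alpha_t\mu_t)y_t+\alpha_t(k\zeta_t-y_t)_+,\tag{7}$$
$$\zeta_{t+1}=\zeta_t+\alpha_t\big(g-k(k\zeta_t-y_t)_+\big)\ \ge\ (1-\alpha_tk^2)\zeta_t+\alpha_tg,\tag{8}$$
and replaces $v_i$ by $(1-\alpha_t\mu_t)v_i+\alpha_t\varsigma\xi_i^{(t)}$. The new samples are orthogonal to each other and to all earlier samples, so the norms $\|v_i\|$ remain equal. A communication resets $\zeta_{t+1}$ to $0$, averages the $v_i$, and leaves $u$ and $y$ unchanged. The claim follows by induction. Orthogonality also gives
$$\|\bar v_{t+1}\|^2=(1-\alpha_t\mu_t)^2\|\bar v_t\|^2+\alpha_t^2\varsigma^2/n.\tag{9}$$
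The averaged iterate is $(u_t,\bar p_t,0)$, where $\bar p_t=(y_t,\bar v_t)$.

Define $Q$ by
$$\frac1Q=\frac{340}{gk}+\min\Big\{2\bar\alpha,\ \frac{1600n}{\varsigma^2}\Big\}.$$
The bounds on $g$ and $\bar\alpha$ give $Q\ge2k^2\ge4$. Substituting the definitions shows that
$$\lambda Q\Delta/\epsilon^2\gtrsim\mathcal R(32\lambda).\tag{10}$$

**Lemma 4 (Communication Lemma).** *On $\mathcal A$, if $S_t\ge1$ and $\|\bar p_t\|\le4$, then at least $Q-1$ communication times $\tau$ satisfy $S_t-1<S_\tau\le S_t$.*

**Proof of Theorem 2.** Take $\lambda=\rho/32$, $\theta=1$, and a convex $\phi$ with
$$\phi'(u)=-\min\{1,(U+1-u)_+\}.\tag{11}$$
Here $U=2\pi m$, and $m$ is the largest integer with $\frac{4\epsilon^2}\lambda(U+\frac32)\le\Delta$. By (1), $m\asymp\lambda\Delta/\epsilon^2$. The local functions are $2\lambda$-weakly convex, and $\Phi(0)-\inf\Phi\le U+\frac32$. So the instance is admissible.

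Consider the convex set $\{u\le U,\ y\ge0,\ z=0\}$, on which the cone term has zero gradient. At a point of this set with $\|p\|\le2$, we have $\partial_u\Phi=-1$. At a point with $\|p\|>2$, we have $\|\nabla_p\Phi\|\ge\frac23\|p\|>1$. Hence $\|\nabla f\|\ge2\epsilon$ throughout the set. It remains to show that $u_t$ cannot exceed $U$ unless $R\gtrsim\mathcal R(\rho)$.

While $u_t\le U$,
$$u_{t+1}=u_t+\alpha_t\big(1-\chi(\|p_i\|)\cos u_t\big),\qquad\text{so}\qquad0\le u_{t+1}-u_t\le2\alpha_t\le\tfrac18.$$
Suppose that $u$ exceeds $U$ at some time. For $l=1,\dots,m$, let $t_l$ be the first step with $u_{t_l+1}>2\pi l$.

The map $u\mapsto u+\alpha_{t_l}(1-\cos u)$ is nondecreasing and fixes $2\pi l$, so it cannot carry $u_{t_l}\le2\pi l$ past $2\pi l$. Therefore $\chi(\|p_i\|)<1$ at time $t_l$. This gives $\|p_i\|<4$ for every agent, and hence $\|\bar p_{t_l}\|<4$.

Also $2\pi l-\frac18<u_{t_l}\le2\pi l$. The bound $u_{t+1}-u_t\le2\alpha_t$ then gives $S_{t_1}>3$ and $S_{t_{l+1}}-S_{t_l}>3$. Thus Lemma 4 applies at every $t_l$, and it counts disjoint sets of communications. By (10),
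$$R\ge m(Q-1)\gtrsim\mathcal R(\rho).$$
On $\mathcal A$ this argument is deterministic, so it covers all stepsizes and schedules at once. ∎

### A.3 Proofs of Theorem 3 and Proposition 1

In both proofs, take $\lambda=L/32$ and $\theta=0$. Then $u$ performs gradient descent on $\phi$, and at the averaged iterate
$$\|\nabla\Phi\|^2=\phi'(u_t)^2+\|\bar p_t\|^2.\tag{12}$$

**Proof of Theorem 3.** We locate the times at which $\bar p_t$ can be small, and make $\phi$ steep at those times.

Call round $r$ *short* if $\lambda\gamma_r\le2/Q$. Define
$$\mathcal D=[0,1]\ \cup\bigcup_{r\text{ short}}[S_{\tau_{r-1}},\,S_{\tau_r}+1].$$
Within a monotone run, the short rounds are consecutive. Hence $\mathcal D$ is a union of at most $K+1$ intervals, of total length at most $K+1+2R/Q$.

On $\mathcal A$, the inequality $\|\bar p_t\|\le4$ implies $S_t\in\mathcal D$. This is immediate when $S_t\le1$. Otherwise, Lemma 4 places at least $Q-2\ge Q/2$ complete rounds inside $(S_t-1,S_t]$. One of them is short, and its interval in $\mathcal D$ contains $S_t$.

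Put $\nu=\rho/L\le1$, and define the deterministic sequences
$$w_t=\exp\big(-\tfrac\nu2\operatorname{dist}(S_t,\mathcal D)\big),\qquad\hat u_0=0,\qquad\hat u_{t+1}=\hat u_t+\alpha_tw_t.$$
They satisfy
$$|w_{t+1}-w_t|\le w_t(e^{\nu\alpha_t/2}-1)\le\nu(\hat u_{t+1}-\hat u_t).$$
Let $-\phi'$ be the piecewise linear interpolation of the points $(\hat u_t,w_t)$. Extend it by $w_0=1$ for $u\le0$ and by $(w_T-\nu(u-\hat u_T))_+$ for $u\ge\hat u_T$. Then $\phi$ is $\nu$-smooth, so Assumption 1 holds. By induction, $u_t=\hat u_t$.

At each time, either $\|\bar p_t\|>4$, or $S_t\in\mathcal D$ and $|\phi'(u_t)|=1$. By (12), $\|\nabla f(\bar x^{(t)})\|\ge2\epsilon$ for all $t$ on $\mathcal A$.

It remains to check the initial gap. Comparing a sum with an integral gives
$$\hat u_T=\sum_{t<T}\alpha_tw_t\le2\int_{\mathbb R}e^{-\nu\operatorname{dist}(s,\mathcal D)/2}\,ds\le2\Big(K+1+\frac{2R}Q+\frac{4(K+1)}\nu\Big).$$
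Since $0\le-\phi'\le1$,
$$\Phi(0)-\inf\Phi\le\hat u_T+\frac1{2\nu}\le\frac{4R}Q+\frac{21K}\nu.$$
Multiplying by $4\epsilon^2/\lambda$ and using (10),
$$f(x^{(0)})-\inf f\ \lesssim\ \frac{R}{\mathcal R(L)}\,\Delta+\frac{K\epsilon^2}\rho.$$
Under the hypotheses of the theorem with $c$ small, the gap is at most $\Delta$. ∎

**Proof of Proposition 1.** Take $\phi$ as in (11), with $U=\frac{\lambda\Delta}{4\epsilon^2}-\frac12\ge1$. The local functions are convex and the initial gap is $\Delta$.

Work on $\mathcal A$, and call $t<T$ *good* if $\|\nabla f(\bar x^{(t)})\|<2\epsilon$. By (12), a good time has $\|\bar p_t\|<1$ and $u_t>U$. Since $|\phi'|\le1$, it also has $S_t>U$.

Suppose that at least $T/2$ times are good. A half-open interval of length $1$ contains at most $2/\bar\alpha$ of the values $S_t$. So we can greedily select at least $\bar\alpha T/4\ge U/4$ good times whose values $S_t$ are at least $1$ apart. Lemma 4 and (10) give $R\ge U(Q-1)/4\gtrsim\mathcal R(L)$, which contradicts the hypothesis.

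Hence, on $\mathcal A$, the average of $\|\nabla f(\bar x^{(t)})\|^2$ exceeds $2\epsilon^2$. Taking expectations finishes the proof. ∎

### A.4 Proofs of Lemmas

We use the following fact [19, Theorem 2.1.5]. If $\varphi$ is convex and $\Lambda$-smooth, then
$$\varphi(x)\ge\varphi(y)+\langle\nabla\varphi(y),x-y\rangle+\frac1{2\Lambda}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2.\tag{13}$$
Consequently $\nabla\varphi$ is $1/\Lambda$-cocoercive, and $x\mapsto x-\nabla\varphi(x)/\Lambda$ is nonexpansive.

Write $q=1+\eta\rho$, $\tilde f=f+\frac\rho2\|\cdot\|^2$ and $\tilde f_i=f_i+\frac\rho2\|\cdot\|^2$. These functions are convex and $2L$-smooth, and hence also $(q/\eta)$-smooth.

**Proof of Lemma 1.** Let $g_j=\nabla f(w_j)$, $D_j=\|w_j-z\|^2$ and $\kappa=q^m\le e^{\rho s}\le e^{1/4}$.

The gradient step equals $w\mapsto q\big(w-\frac\eta q\nabla\tilde f(w)\big)$, so it is $q$-Lipschitz. This gives
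$$\|g_{j+1}\|\le q\|g_j\|,\qquad\|w_{j+1}-z\|\le q\|w_j-z\|+\eta\|\nabla f(z)\|.$$
The second inequality proves (c), since $\kappa\le2$.

Apply (13) to $\tilde f$ with $\Lambda=q/\eta$, $x=w_j$ and $y=w_{j+1}$. The difference of gradients is $qg_j-g_{j+1}$, and the inner products cancel. For $0\le j<m$ we obtain
$$f(w_j)-f(w_{j+1})\ \ge\ \frac\eta2\|g_j\|^2+\frac\eta{2q}\|g_{j+1}\|^2\ \ge\ \frac\eta{\kappa^2}\|g_m\|^2.\tag{14}$$
Weak convexity gives $f(w_j)\le f(z)+\langle g_j,w_j-z\rangle+\frac\rho2D_j$. Together with the first inequality in (14), this yields
$$2\eta\big(f(w_{j+1})-f(z)\big)\le qD_j-D_{j+1}.$$
By (14), $f(w_{j+1})\ge f(w_m)+(m-1-j)\eta\kappa^{-2}\|g_m\|^2$. Insert this, multiply by $q^{m-1-j}\ge1$, and sum over $j<m$:
$$2W\big(f(w_m)-f(z)\big)+\frac{m-1}m\cdot\frac{s^2}{\kappa^2}\|g_m\|^2\le\kappa D_0-D_m.\tag{15}$$
Here $W=\eta\sum_{j<m}q^j$ satisfies $s\le W\le\kappa s$ and $\rho W=\kappa-1$. Dividing (15) by $2W$ and using $4\kappa^3\le10$ proves (a).

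For (b), weak convexity at $z$ gives
$$2W\big(f(w_m)-f(z)\big)+D_m\ \ge\ -2W\|\nabla f(z)\|\sqrt{D_m}+(2-\kappa)D_m\ \ge\ -\frac{W^2}{2-\kappa}\|\nabla f(z)\|^2.$$
For $1\le\kappa\le e^{1/4}$ we have $1/(2-\kappa)\le\kappa^2$. So (15) implies
$$\|g_m\|^2\le\frac m{m-1}\,\kappa^6\big(\|\nabla f(z)\|^2+D_0/s^2\big).$$
Finally, $m/(m-1)\le e^{2/m}$ and $\kappa\le e^{\rho s}$. ∎

**Proof of Lemma 2.** (a) Let $w_t$ be the gradient descent sequence with $w_{t_0}=\bar x^{(t_0)}$. Put
$$\delta_t=\bar x^{(t)}-w_t,\qquad d_i=\nabla\tilde f_i(x_i^{(t)})-\nabla\tilde f_i(w_t),\qquad\bar d=\frac1n\sum_id_i.$$
Given the past, $\delta_{t+1}$ has mean $q\delta_t-\eta\bar d$ and variance at most $\eta^2\sigma^2/n$. Cocoercivity and Young's inequality give
$$\langle d_i,\delta_t\rangle=\langle d_i,x_i^{(t)}-w_t\rangle-\langle d_i,x_i^{(t)}-\bar x^{(t)}\rangle\ge\frac{\|d_i\|^2}{4L}-L\|x_i^{(t)}-\bar x^{(t)}\|^2.$$
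Average over $i$, and use $\|\bar d\|^2\le\frac1n\sum_i\|d_i\|^2$ and $\eta\le1/(2L)$. This gives
$$\mathbb E\|\delta_{t+1}\|^2\le q^2\,\mathbb E\|\delta_t\|^2+2q\,\mathcal E_t.$$
Since $\delta_{t_0}=0$ and $2q^{2m}\le2\sqrt e\le4$, part (a) follows.

(b) Let $\hat g=\frac1n\sum_i\nabla f_i(x_i^{(t)})$. By smoothness and $\eta L\le1$, the conditional expectation of $f(\bar x^{(t+1)})-f(\bar x^{(t)})$ is at most
$$-\frac\eta2\|\nabla f(\bar x^{(t)})\|^2+\frac\eta2\|\hat g-\nabla f(\bar x^{(t)})\|^2+\frac{L\eta^2\sigma^2}{2n}.$$
The middle term has expectation at most $\eta L^2V_t/2$. ∎

**Proof of Lemma 3.** Let $\tau=\tau_{r-1}$ and $t\in I_r$. Split $x_i^{(t)}-\bar x^{(\tau)}$ into a sum of exact gradients and a sum of martingale differences. This gives
$$V_t\le\frac1n\sum_i\mathbb E\|x_i^{(t)}-\bar x^{(\tau)}\|^2\le2\eta^2(t-\tau)\Big(\sigma^2+\sum_{j\in I_r}\frac1n\sum_i\mathbb E\|\nabla f_i(x_i^{(j)})\|^2\Big).$$
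By smoothness and Assumption 2, the $j$-th summand is at most $2(L^2V_j+G^2+B^2h_j)$. Sum over $t\in I_r$, using $\sum_t(t-\tau)=H_r(H_r-1)/2$. The coefficient of $\sum_jV_j$ on the right is at most $2\eta^2L^2H_r^2\le1/2$. Moving that term to the left proves the lemma. ∎

**Proof of Lemma 4.** Let $t_0$ be the largest index with $S_t-S_{t_0}\ge1$. Then $S_t-S_{t_0}\le9/8$. All sums below are over $t_0\le j<t$.

Since $1-\alpha_j\mu_j\ge e^{-2\alpha_j}$, every product of these factors over part of this window is at least $e^{-9/4}\ge1/10$. Unrolling (7) and (9), and using $\|\bar p_t\|\le4$, we obtain
$$y_j\le40,\qquad\sum_j\alpha_j(k\zeta_j-y_j)_+\le40,\qquad\frac{\varsigma^2}n\sum_j\alpha_j^2\le1600.$$
Consequently,
$$k\sum_j\alpha_j\zeta_j\le85,\qquad\sum_j\alpha_j^2\le\min\Big\{2\bar\alpha,\ \frac{1600n}{\varsigma^2}\Big\}.\tag{16}$$

The communication times strictly between $t_0$ and $t$ cut the window into $P$ pieces. Let $\delta_j$ be the sum of the stepsizes $\alpha$ that precede step $j$ within its piece. Each piece starts with $\zeta\ge0$, so (8) gives
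$$\zeta_j\ge\frac g{k^2}\big(1-e^{-k^2\delta_j}\big)\ge\frac g2\min\{\delta_j,k^{-2}\}.\tag{17}$$

Let $\psi(s)=\int_0^s\min\{r,k^{-2}\}\,dr$. This function is convex and increasing, and
$$\psi(s)\ge\frac s2\min\{s,k^{-2}\},\qquad\psi(\delta_j+\alpha_j)-\psi(\delta_j)\le\alpha_j\min\{\delta_j,k^{-2}\}+\frac{\alpha_j^2}2.$$
Sum the second inequality over $j$. The left side telescopes within each piece, and the stepsizes of all pieces total at least $1$. Jensen's inequality, (16) and (17) now give
$$\frac12\min\Big\{\frac1P,\frac1{k^2}\Big\}\le P\,\psi\Big(\frac1P\Big)\le\frac{170}{gk}+\frac12\sum_j\alpha_j^2\le\frac1{2Q}.$$
Since $1/Q<1/k^2$, it follows that $P\ge Q$. By the choice of $t_0$, each of the $P-1$ cutting times $\tau$ satisfies $S_t-1<S_\tau\le S_t$. ∎

### A.5 Choice of Parameters in Examples 1 and 2

By (6), the rounds of one cycle satisfy
$$\sum_r\frac{H_r}{(b_r+\beta)^2}\le\frac4\beta=32L\eta.\tag{18}$$

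**Example 1.** Take $H=\lceil c\epsilon/(LG\eta)\rceil$. Condition (1) implies $B\epsilon\le G$. Together with (3), this makes $\eta LBH$ small enough for Theorem 1, and in particular $H\le\beta$. Let $M$ be a multiple of $H$ in $[\beta,2\beta]$, and let $J=\lceil CL\Delta/\epsilon^2\rceil$.

By (18), the last term of (2) is
$$\lesssim L^2\eta^2\big((H-1)\sigma^2+(H-1)^2G^2\big)\le c\epsilon L\eta\sigma^2/G+c^2\epsilon^2.$$
By (3) and the choice of $J$, every term of (2) is a small multiple of $\epsilon^2$. Finally, $T\asymp\Delta/(\eta\epsilon^2)$ and $R=T/H\lesssim LG\Delta/\epsilon^3$.

**Example 2.** Put
$$M_0=\frac1{4\eta\rho},\qquad N_0=C\,\frac G\epsilon\sqrt{\frac L\rho},\qquad a=\frac{3M_0}{N_0^3},\qquad J=\Big\lceil\frac{C\rho\Delta}{\epsilon^2}\Big\rceil.$$
Let $H_{(j)}=\lceil aj^2\rceil$ be the length of the $j$-th round from the end of a cycle. Let $N$ be the largest integer with $M:=\sum_{j\le N}H_{(j)}\le M_0$. Since $M\ge aN^3/3$, we have $N\le N_0$.

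By (1), $N_0\ge CBL/\rho\ge1$. For $j\le N+1$ we have $H_{(j)}\le12M_0/N_0+1$, so
$$\eta LBH_{(j)}\le\frac{3LB}{\rho N_0}+\eta LB\le\frac3C+\eta LB.$$
This is small enough for Theorem 1. It also gives $H_{(N+1)}\le\beta\le M_0/2$, and hence $M\ge M_0/2\ge\beta$.

Let round $r$ be the $j$-th from the end of its cycle. Then
$$H_r^2(H_r-1)\le4(H_r-1)^3\le4a^3j^6,\qquad b_r+\beta\ge b_r+H_r\ge aj^3/3.$$
Summing over one cycle gives
$$\sum_r\frac{H_r^2(H_r-1)}{(b_r+\beta)^2}\le36aN\le\frac{108M_0}{N_0^2}.$$
Insert this in (2), together with (18) and the inequality $\sigma^2\le G^2H_r+\sigma^4/(G^2H_r)$. We obtain
$$\frac1J\sum_{j=1}^Jh_{jM}\lesssim\frac{\rho\Delta}J+\frac{L\eta\sigma^2}n+\frac{(L\eta\sigma^2)^2}{G^2}+\frac{LG^2}{\rho N_0^2}.$$
By (3) and the choices of $J$ and $N_0$, the left side is at most $\epsilon^2$. The schedule has at most $J\lesssim\rho\Delta/\epsilon^2$ monotone runs, uses $T\le JM_0\lesssim\Delta/(\eta\epsilon^2)$ iterations, and needs
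$$R=JN\le JN_0\lesssim\frac{\sqrt{L\rho}\,G\Delta}{\epsilon^3}$$
rounds. ∎
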